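\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\ASN}{ASN}
\newcommand{\DKL}[2]{D_\text{KL}(#1 \,\Vert\, #2)}
\newcommand{\DTV}{D_\text{TV}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\q}{\mathsf{q}}

\begin{document}

\title{A Simple Proof of Wald's Bound for\\ Quantized Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on the average sample number of sequential detectors with adaptive quantizers are revisited. A short proof of the generalized Wald bound of Fau{\ss}, Stein, and Poor is given. In place of the likelihood ratio, it tracks the conditional probability of the final decision. Since this quantity is bounded, the result follows by summing an inequality for a single sample, with no change of measure, chain rule, or data processing inequality. The same sum yields the generalized Hoeffding bound, and the Bayesian bound is a corollary. For completeness, the characterization of the optimal detector is also proven directly. Two examples show cases of equality.
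\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{sequential} detector takes samples until it is confident enough to decide, and its efficiency is measured by its average sample number (ASN). Wald \cite{Wald1945} bounded the ASN from below in terms of the Kullback--Leibler (KL) divergence between the hypotheses, and Hoeffding \cite{Hoeffding1960} did so in terms of their total variation (TV) distance.

In many systems, the detector sees only quantized samples. If the quantizer can be retuned after each of them, the problem is one of active sequential detection \cite{Chernoff1959, NaghshvarJavidi2013}, and the observations become dependent. Fau{\ss}, Stein, and Poor \cite{Fauss2022} showed that Wald's bound remains valid once the divergence is maximized over the available quantizers. This result, \cite[Theorem~1]{Fauss2022}, is the main subject of the present paper. It comes with an extension of Hoeffding's bound and a bound on the Bayesian cost.

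The usual proofs of such results pass through the divergence between the laws of the entire stopped record, which has to be related both to the error probabilities and to the ASN. In \cite{Wald1945}, \cite{Fauss2022}, and \cite[Lemma~1]{Kaufmann2016}, the first step uses a change of measure and a conditional Jensen inequality, and the second a version of Wald's identity. The simplest proof known to us is that of Garivier, M\'enard, and Stoltz \cite[Sec.~2.1]{Garivier2019}, where the two steps are the data processing inequality and the chain rule. It is written for a fixed horizon, and the extension to stopping times is noted in a remark.

The proof given here dispenses with the stopped record. A payoff is attached to the final decision, and its conditional mean under one hypothesis is followed while the data are generated by the other. Each sample raises the expected logarithm of this mean by at most the largest KL divergence. Adding up these increments gives Wald's bound, and omitting the logarithm gives Hoeffding's.

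The ingredients are not new. The inequality for one sample is Kelly's bound on the growth of a bet \cite{Kelly1956}, or the easy half of the Donsker--Varadhan formula \cite{DonskerVaradhan1983}. Exchanging distributions one sample at a time goes back to Lindeberg \cite{Lindeberg1922}. The conditional probability of the final decision is a Doob martingale that has been used to construct tests \cite{Lan1982, Koning2025}. Closest in spirit are recent works on testing by betting. Sandoval \emph{et al.} \cite[Proposition~4.1]{Sandoval2026} bound the rejection time of a given wealth process under adaptive sampling. Jacobsen \emph{et al.} \cite[Sec.~3.2]{Jacobsen2026}, under privacy constraints, and Degenne and Serr\'e \cite[Theorems~3.3 and~6.3]{Degenne2026}, for composite hypotheses, bound an expected log-payoff by a multiple of the ASN and deduce bounds of Wald's type. Our contribution is the short route to such an inequality through the martingale of the decision, which we have not seen used for this purpose.

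Sec.~\ref{sec:problem} fixes the model, and Sec.~\ref{sec:optimal} treats the optimal detector. The bounds are stated and discussed in Sec.~\ref{sec:bounds}, followed by examples in Sec.~\ref{sec:examples} and a conclusion in Sec.~\ref{sec:conclusion}. The complete proof of the main theorem is Appendix~\ref{apx:kl}. Neither it nor the other appendices depend on Sec.~\ref{sec:optimal}.

\section{Problem Formulation}
\label{sec:problem}

The model is that of \cite{Fauss2022}. Under hypothesis $\Hcal_i$, $i \in \{0,1\}$, the samples $X_1, X_2, \ldots$ are independent with common distribution $P_i$. Probability and expectation under $\Hcal_i$ are written $\Pbb_i$ and $E_i$. For each parameter $\theta \in \Theta$, a measurable quantizer $\q_\theta$ maps a sample to $\{1, \ldots, K\}$, and its output has distribution $Q_{i,\theta}$ under $\Hcal_i$. No structure is imposed on $\Theta$.

A \emph{test} consists of quantization, stopping, and decision rules $\eta_n$, $\psi_n$, and $\delta_n$, $n \geq 0$, which are functions of the outputs $Y_1, \ldots, Y_n$ seen so far. At time $n$, the test stops with probability $\psi_n$, in which case it accepts $\Hcal_1$ with probability $\delta_n$ and $\Hcal_0$ otherwise. If it continues, it observes
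\begin{equation}
  Y_{n+1} = \q_{\theta_n}(X_{n+1}), \quad \theta_n = \eta_n(Y_1, \ldots, Y_n).
\end{equation}
All coin tosses of the test are collected in a variable $U$ that is independent of the samples and has the same law under both hypotheses. The number of samples is denoted by $\tau$ and the accepted hypothesis by $\hat{H}$, with $\hat{H} = *$ if $\tau = \infty$. The error probabilities of the test are
\begin{equation}
  a = \Pbb_0[\hat{H} = 1] \quad \text{and} \quad b = \Pbb_1[\hat{H} = 0],
\end{equation}
and, for a weight $\kappa \in [0,1]$, its ASN is
\begin{equation}
  \ASN_\kappa = (1-\kappa) E_0[\tau] + \kappa E_1[\tau].
  \label{eq:asn}
\end{equation}
For targets $\alpha, \beta \in (0,1)$, the infimum of $\ASN_\kappa$ over all tests with $a \leq \alpha$ and $b \leq \beta$ is denoted by $\ASN_\kappa^*(\alpha,\beta)$. For costs $\lambda_0, \lambda_1 > 0$, the infimum of $\ASN_\kappa + \lambda_0 a + \lambda_1 b$ over all tests is denoted by $J_\kappa^*(\bm{\lambda})$.%
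\footnote{Admitting tests that may never stop only strengthens the lower bounds. It also leaves $J_\kappa^*$ unchanged: a test of finite cost can be truncated with an arbitrarily small loss by accepting, at a late time, the hypothesis of smaller weight in \eqref{eq:asn}.}

The largest divergences that a single sample can provide are
\begin{align}
  D_i &= \sup_{\theta \in \Theta} \, \DKL{Q_{i,\theta}}{Q_{1-i,\theta}}, \quad i \in \{0,1\}, \\
  \DTV &= \sup_{\theta \in \Theta} \, \frac{1}{2} \sum_k \lvert Q_{0,\theta}(k) - Q_{1,\theta}(k) \rvert .
\end{align}
They are positive provided that $Q_{0,\theta} \neq Q_{1,\theta}$ for some $\theta$, which is assumed wherever they appear as denominators. Terms with weight zero and quotients with an infinite denominator are read as zero, and $x \log(x/0) = \infty$ for $x > 0$.

\section{Optimal Quantized Sequential Detection}
\label{sec:optimal}

In \cite[Proposition~1]{Fauss2022}, the optimal detector is obtained from a general result in \cite{NaghshvarJavidi2013}. A direct proof is included here so that nothing has to be imported. It combines standard dynamic programming \cite{BertsekasShreve1978} with the classical uniqueness argument for concave operators \cite{Krasnoselskii1964}. For $z \geq 0$, let
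\begin{gather}
  s(z) = \min\{\lambda_0, \lambda_1 z\}, \quad r(z) = 1 - \kappa + \kappa z, \\
  M_\theta \rho(z) = \sum_{k \colon Q_{0,\theta}(k) > 0} Q_{0,\theta}(k) \, \rho\bigl(z \ell_\theta(k)\bigr),
\end{gather}
where $\ell_\theta(k) = Q_{1,\theta}(k)/Q_{0,\theta}(k)$, read as $\infty$ if $Q_{0,\theta}(k) = 0$.

\begin{proposition}
  \label{pr:optimal}
  Exactly one function $\rho \colon \Rbb_+ \to \Rbb_+$ satisfies
  \begin{equation}
    \rho = \min\Bigl\{ s \,,\, r + \inf_{\theta \in \Theta} M_\theta \rho \Bigr\},
    \label{eq:bellman}
  \end{equation}
  and $J_\kappa^*(\bm{\lambda}) = \rho(1)$. There are thresholds $0 \leq B \leq A \leq \infty$ such that $\rho(z) = \lambda_0$ precisely for $z \geq A$ and $\rho(z) = \lambda_1 z$ precisely for $z \leq B$. Here $A < \infty$ unless $\kappa = 0$ and $D_0 = \infty$, and $B > 0$ unless $\kappa = 1$ and $D_1 = \infty$.

  If the infimum in \eqref{eq:bellman} is attained at $\eta^*(z)$ for every $z$, the following test is optimal. Starting from $z_0 = 1$, accept $\Hcal_1$ if $z_n \geq A$; else accept $\Hcal_0$ if $z_n \leq B$; else take a sample with $\theta_n = \eta^*(z_n)$ and set $z_{n+1} = z_n \ell_{\theta_n}(Y_{n+1})$.
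\end{proposition}

\begin{IEEEproof}
  \emph{Existence.} Let $\rho(z)$ be the infimum over all tests of
  \begin{equation}
    J_z = (1-\kappa) E_0[\tau] + \lambda_0 a + z \bigl( \kappa E_1[\tau] + \lambda_1 b \bigr),
  \end{equation}
  so that $\rho(1) = J_\kappa^*(\bm{\lambda})$. The better immediate decision costs $s(z)$. Taking a sample with parameter $\theta$ and running a test $T_k$ after output $k$ costs at least
  \begin{equation}
    r(z) + \sum_{k \colon Q_{0,\theta}(k) > 0} Q_{0,\theta}(k) \, J_{z \ell_\theta(k)}(T_k),
  \end{equation}
  with equality if $\Hcal_1$ is accepted at once after the remaining outputs. Randomizing the first action only averages these costs. Taking the infimum over $\theta$ and the $T_k$ gives \eqref{eq:bellman}.

  \emph{Uniqueness.} Let $\rho$ and $\rho'$ be any two solutions, and let $t$ be the largest number in $[0,1]$ with $\rho' \geq t\rho$. For $\varepsilon = 1/\max\{1, \lambda_0, \lambda_1\}$ we have $r(z) \geq \min\{1,z\} \geq \varepsilon s(z)$, so that $\min\{s,r\} \geq \varepsilon \rho$. Since the minimum is concave,
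  \begin{align}
    \rho' &\geq \min\bigl\{ s \,,\, r + t \inf_\theta M_\theta \rho \bigr\} \notag \\
    &\geq t\rho + (1-t)\min\{s,r\} \geq \bigl(t + (1-t)\varepsilon\bigr)\rho .
  \end{align}
  Hence $t = 1$, and $\rho' = \rho$ by symmetry.

  \emph{Thresholds.} For every test, $J_z$ is nondecreasing in $z$ and $J_z/z$ is nonincreasing. Both properties pass to $\rho$ and make it continuous on $(0,\infty)$. Together with $\rho \leq s$, they yield $A$ and $B$. If $\kappa > 0$, then $r \geq s$ for large $z$, so $A < \infty$. If $\kappa < 1$, then $r \geq s$ for small $z$, so $B > 0$. Suppose that $\kappa = 0$ and $A = \infty$. For every large $z$, some test with $\tau \geq 1$ then has $J_z < \lambda_0$, and hence $E_0[\tau] < \lambda_0$, $1 - a > 1/\lambda_0$, and $bz < \lambda_0/\lambda_1$. If $D_0$ were finite, \eqref{eq:key} in Appendix~\ref{apx:kl} with $u = z$ and $v = 1$ would bound $\log z$ by a constant, which is absurd. The case $\kappa = 1$ and $B = 0$ follows by exchanging the hypotheses and considering $J_z/z$.

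  \emph{Optimality.} Start the stated test at $z$, and let $f_n(z)$ be the part of $J_z$ caused by its first $n$ actions, an action being a sample or a decision. Then $f_0 = 0$, and $f_{n+1}(z)$ equals $r(z) + M_{\eta^*(z)} f_n(z)$ on $(B,A)$ and $s(z)$ elsewhere. Induction gives $f_n \leq \rho$, so $J_z \leq \rho(z)$ by monotone convergence.
\end{IEEEproof}

The exceptional cases, which are not mentioned in \cite{Fauss2022}, do occur. For a single quantizer with $Q_0 = (1,0)$ and $Q_1 = (\frac12,\frac12)$, and for $\kappa = 1$, waiting for the second symbol gives $\rho(z) \leq 2z$. Thus $B = 0$ whenever $\lambda_1 > 2$.

\section{Performance Bounds}
\label{sec:bounds}

For $\alpha, \beta \in [0,1]$, define
\begin{align}
  d(\alpha,\beta) &= (1-\alpha) \log \frac{1-\alpha}{\beta} + \alpha \log \frac{\alpha}{1-\beta}, \\
  \ASN_\kappa^\text{KL}(\alpha,\beta) &= (1-\kappa) \frac{d(\alpha,\beta)}{D_0} + \kappa \frac{d(\beta,\alpha)}{D_1}.
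  \label{eq:asn_kl}
\end{align}
The theorems below carry the same numbers as in \cite{Fauss2022}.

\begin{theorem}[Generalized Wald Bound]
  \label{th:kl}
  Every test with error probabilities $a, b \in [0,1]$ satisfies $\ASN_\kappa \geq \ASN_\kappa^\text{KL}(a,b)$. Moreover, for all $\alpha, \beta \in (0,1)$ with $\alpha + \beta \leq 1$,
  \begin{equation}
    \ASN_\kappa^*(\alpha,\beta) \geq \ASN_\kappa^\text{KL}(\alpha,\beta).
    \label{eq:wald}
  \end{equation}
\end{theorem}

\begin{theorem}[Generalized Hoeffding Bound]
  \label{th:tv}
  For all $\alpha, \beta \in (0,1)$,
  \begin{equation}
    \ASN_\kappa^*(\alpha,\beta) \geq \frac{1-\alpha-\beta}{\DTV}.
  \end{equation}
\end{theorem}

The proofs are given in Appendices~\ref{apx:kl} and~\ref{apx:tv}. Theorem~\ref{th:kl} covers both readings of the statement in \cite{Fauss2022}, with exact and with targeted error probabilities. For the latter, the condition $\alpha + \beta \leq 1$ cannot be dropped, since larger targets are met by guessing without any samples.

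Compared with the proofs in \cite{Fauss2022, Kaufmann2016, Garivier2019}, the argument is simpler in the following respects.

\begin{itemize}
  \item There is one estimate instead of two. The process being tracked ends in a function of the decision, so no separate step is needed to pass from the record to the error probabilities. The only divergences that occur are those of a single quantized sample.

  \item All random variables in the telescoping sum are bounded. In place of Wald's identity or a chain rule at a stopping time, one needs only $E_0[\tau] = \sum_{n \geq 0} \Pbb_0[\tau > n]$. Mutual absolute continuity is not required, and the bound on $E_0[\tau]$ does not require the test to stop under $\Hcal_1$.

  \item The two bounds, which have separate derivations in \cite{Fauss2022}, are the cases $g(w) = \log w$ and $g(w) = w$ of one lemma.
\end{itemize}

As in \cite{Fauss2022}, a bound on the weighted cost follows by minimizing over the error probabilities.

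\begin{theorem}[Bayesian Bound]
  \label{th:bayes}
  For all $\lambda_0, \lambda_1 > 0$,
  \begin{equation}
    J_\kappa^*(\bm{\lambda}) \geq \min_{\alpha, \beta \in [0,1]} \bigl\{ \ASN_\kappa^\text{KL}(\alpha,\beta) + \lambda_0 \alpha + \lambda_1 \beta \bigr\},
    \label{eq:bayes}
  \end{equation}
  and the minimum is attained at exactly one point.
\end{theorem}

The proof is in Appendix~\ref{apx:bayes}. In the preprint of \cite{Fauss2022}, the inequality sign in this statement is misprinted; \eqref{eq:bayes} is the direction that is derived and used there.

\section{Examples}
\label{sec:examples}

Each of the two ASN bounds can hold with equality, as the following standard cases with a single quantizer show.

\subsection{Shift of a Normal Distribution}

Let $P_0 = \mathcal{N}(0,1)$ and $P_1 = \mathcal{N}(\mu,1)$, $\mu > 0$, and use one comparator at level $\mu/2$. Then $Q_0 = (p, 1-p)$ and $Q_1 = (1-p, p)$ for some $p > 1/2$. Put $\gamma = p/(1-p)$, and let $S_n$ be the number of ones minus the number of twos among the first $n$ outputs. Accept $\Hcal_0$ when $S_n$ reaches $m$ and $\Hcal_1$ when it reaches $-m$. The gambler's ruin formulas give $a = b = 1/(1+\gamma^m)$ and
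\begin{equation}
  E_i[\tau] = \frac{m(1-2a)}{2p-1} = \frac{d(a,a)}{D_i}, \quad i \in \{0,1\},
\end{equation}
so that Theorem~\ref{th:kl} is tight. The process in Appendix~\ref{apx:kl} is here $W_n = \gamma^{S_n}$ for $n \leq \tau$, and each sample raises its expected logarithm by exactly $D_0$.

\subsection{Shift of a Uniform Distribution}

Let $P_0$ and $P_1$ be uniform on $[0,1]$ and $[\mu, 1+\mu]$, $0 < \mu < 1$, and use the levels $\mu$ and $1$. Then $Q_0 = (\mu, 1-\mu, 0)$ and $Q_1 = (0, 1-\mu, \mu)$, so that $D_0 = D_1 = \infty$ and $\DTV = \mu$. Stop as soon as an output reveals the hypothesis, and toss a fair coin if none has done so after $m$ samples. Then $a = b = (1-\mu)^m/2$ and
\begin{equation}
  E_i[\tau] = \sum_{n=0}^{m-1} (1-\mu)^n = \frac{1-a-b}{\DTV},
\end{equation}
so that Theorem~\ref{th:tv} is tight.

\section{Conclusion}
\label{sec:conclusion}

The bounds of Wald and Hoeffding both express that one sample can move the conditional probability of the final decision only so far on average. This holds whichever quantizer is used for that sample, which is why adaptive quantization adds no difficulty to the proof.

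\appendices

\section{Proof of Theorem~\ref{th:kl}}
\label{apx:kl}

The following lemma turns an inequality for one sample into an inequality for an entire test.

\begin{lemma}
  \label{lm:sum}
  Let $g$ be continuous and concave on a compact interval $I$, and let $c \in [0,\infty)$ be such that
  \begin{equation}
    \sum_k Q_{0,\theta}(k) \, g(w_k) \leq g\Bigl( \sum_k Q_{1,\theta}(k) \, w_k \Bigr) + c
    \label{eq:one_step}
  \end{equation}
  for all $\theta \in \Theta$ and $w_1, \ldots, w_K \in I$. Then, for every test with $E_0[\tau] < \infty$ and every $I$-valued function $W$ of $\hat{H}$,
  \begin{equation}
    E_0[g(W)] \leq g(E_1[W]) + c \, E_0[\tau].
  \end{equation}
\end{lemma}

\begin{proof}
  Let $W_n \in I$ be the average of $W$ over $X_{n+1}, X_{n+2}, \ldots$ drawn from $P_1$, with $U, X_1, \ldots, X_n$ held fixed. It is an everywhere defined function of $U, Y_1, \ldots, Y_n$. Fix these variables. If $\tau \leq n$, then $W_{n+1} = W_n = W$. If $\tau > n$, let $w_k$ be the value of $W_{n+1}$ when $Y_{n+1} = k$ (any point of $I$ if $k$ cannot occur). Then $W_n = \sum_k Q_{1,\theta_n}(k) \, w_k$, while $Y_{n+1}$ has distribution $Q_{0,\theta_n}$ under $\Hcal_0$. Hence, by \eqref{eq:one_step},
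  \begin{equation}
    E_0[g(W_{n+1})] - E_0[g(W_n)] \leq c \, \Pbb_0[\tau > n].
  \end{equation}
  Sum over $n \geq 0$. Since $g$ is bounded and $\Pbb_0[W_n \neq W] \leq \Pbb_0[\tau > n] \to 0$, the result is
  \begin{equation}
    E_0[g(W)] - E_0[g(W_0)] \leq c \, E_0[\tau].
  \end{equation}
  Finally, $W_0$ depends on $U$ alone and has mean $E_1[W]$, so $E_0[g(W_0)] \leq g(E_1[W])$ by concavity.
\end{proof}

To bound $E_0[\tau]$, we may assume that $E_0[\tau]$ and $D_0$ are finite. Then \eqref{eq:one_step} holds with $g = \log$ and $c = D_0$ on any compact interval $I \subset (0,\infty)$. Indeed, writing $p_k = Q_{0,\theta}(k)$ and $q_k = Q_{1,\theta}(k)$, concavity of the logarithm gives
\begin{equation}
  \log \sum_k q_k w_k \geq \sum_{p_k > 0} p_k \log \frac{q_k w_k}{p_k} \geq \sum_k p_k \log w_k - D_0 .
\end{equation}
For $u, v > 0$, let $W = u$ if $\hat{H} = 0$ and $W = v$ otherwise. Lemma~\ref{lm:sum} then reads
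\begin{multline}
  (1-a) \log u + a \log v \\
  \leq \log\bigl( bu + (1-b)v \bigr) + D_0 E_0[\tau].
  \label{eq:key}
\end{multline}
If $a \leq \alpha$, $b \leq \beta$, and $\alpha + \beta \leq 1$, choose
\begin{equation}
  u = \frac{1-\alpha}{\beta} \geq 1 \geq \frac{\alpha}{1-\beta} = v .
\end{equation}
The left-hand side of \eqref{eq:key} is at least $d(\alpha,\beta)$, and $bu + (1-b)v \leq \beta u + (1-\beta)v = 1$. Thus $E_0[\tau] \geq d(\alpha,\beta)/D_0$. Exchanging the hypotheses gives $E_1[\tau] \geq d(\beta,\alpha)/D_1$, and \eqref{eq:wald} follows from \eqref{eq:asn}.

For exact error probabilities anywhere in $[0,1]$, choose instead $u = (1-a+\varepsilon)/(b+\varepsilon)$ and $v = (a+\varepsilon)/(1-b+\varepsilon)$. Then $bu + (1-b)v \leq 1 + 2\varepsilon$, and letting $\varepsilon \downarrow 0$ in \eqref{eq:key} gives $E_0[\tau] \geq d(a,b)/D_0$. The first statement of the theorem follows as before. \qed

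\section{Proof of Theorem~\ref{th:tv}}
\label{apx:tv}

Condition \eqref{eq:one_step} holds with $g(w) = w$, $I = [0,1]$, and $c = \DTV$, because
\begin{equation}
  \sum_k (p_k - q_k) w_k \leq \sum_k \max\{p_k - q_k, 0\} \leq \DTV .
\end{equation}
If $E_0[\tau] < \infty$, Lemma~\ref{lm:sum} applied to the indicator of $\{\hat{H} = 0\}$ gives $1 - a \leq b + \DTV E_0[\tau]$. Hence every test that meets the targets has $E_0[\tau] \geq (1-\alpha-\beta)/\DTV$. By symmetry the same holds for $E_1[\tau]$, and therefore for $\ASN_\kappa$. \qed

\section{Proof of Theorem~\ref{th:bayes}}
\label{apx:bayes}

Let $F(\alpha,\beta)$ be the objective in \eqref{eq:bayes}. It is lower semicontinuous on $[0,1]^2$ and finite in the interior, so it has a finite minimum. By Theorem~\ref{th:kl}, a test with error probabilities $a$ and $b$ costs at least $F(a,b)$. This proves \eqref{eq:bayes}.

For uniqueness, note that $d$ is convex, but not strictly so, as it vanishes on the line $\alpha + \beta = 1$. If both terms in \eqref{eq:asn_kl} vanish identically, the origin is the only minimizer. Otherwise, suppose that $(\alpha,\beta)$ and $(\alpha',\beta')$ are distinct minimizers. Then $F$ is constant between them, so each of its convex summands is affine there. By strict convexity of $t \log t$, the function $x \log(x/y)$ is finite and affine only along rays from the origin. Hence
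\begin{equation}
  \alpha(1-\beta') = \alpha'(1-\beta), \quad (1-\alpha)\beta' = (1-\alpha')\beta .
\end{equation}
Adding these equations and expanding gives
\begin{equation}
  \alpha + \beta' - 2\alpha\beta' = \alpha' + \beta - 2\alpha'\beta,
  \label{eq:added}
\end{equation}
while subtracting them gives $\alpha + \beta = \alpha' + \beta'$. The latter implies $\alpha \neq \alpha'$ and reduces \eqref{eq:added} to $(\alpha - \alpha')(1-\alpha-\beta) = 0$. The midpoint of the two minimizers is therefore an interior minimizer on the line $\alpha + \beta = 1$. On this line the gradient of $d$ is zero, so that of $F$ is $(\lambda_0,\lambda_1) \neq 0$, a contradiction. \qed

\end{document}
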